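# How Many Strategies, How Many Attacks: Optimal Learning of Adversary Models in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab, Fang, Nguyen, Sinha, Procaccia and Tambe showed that the linear utilities of a quantal response attacker can be learned from attacks against three sufficiently different defender strategies. We determine how many attacks this takes, for *every* three strategies, up to a universal constant. The answer is an explicit function of the coverage probabilities, and a linear-time estimator attains it. We also determine how many strategies are needed for polynomial utilities of any degree. Finally, we show that when utilities are bounded and targets are numerous, two strategies already yield a near-optimal defense.

## 1 Introduction

In a Stackelberg security game, a defender randomizes her resources over $n$ targets and an attacker reacts to the resulting coverage [Tambe, 2012]. When attacks are frequent, as in wildlife protection, the defender can fit a behavioral model to past attacks and plan against it. Her records will usually contain many attacks but few distinct strategies.

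Haghtalab et al. [2016] proved that three strategies $\mathbf p,\mathbf q,\mathbf r$ can be enough. Their main theorem concerns a logit attacker with linear utilities who attacks each target with probability at least $\rho$. It assumes that, for every $t<n$, the numbers $p_t,q_t,r_t$ are at least $\nu$ apart and

$$|(p_t-q_t)(p_n-r_n)-(p_n-q_n)(p_t-r_t)|\ge\lambda. \tag{1}$$

The utilities can then be learned uniformly within $\epsilon$, with probability $1-\delta$, from

$$O\left(\frac{\ln(n/\delta)}{\rho\,\epsilon^2\lambda^2\nu^2}\right) \tag{2}$$

attacks per strategy.

This leaves the true cost of learning open. The theorem comes with no lower bound, and it gives no guarantee if even one target violates its conditions. For three random strategies from the simplex, the factor $1/(\lambda\nu)^2$ is at least of order $n^{10}$.

### 1.1 Our Results

Our main result, Theorem 3.1, is that for every three strategies the optimal number of attacks is

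$$\Theta\left(\frac1{\rho\epsilon^2}\left[\max_{j\le n}\frac{\ln(j/\delta)}{s_{(j)}^2}+\frac{\ln(1/\delta)}{\gamma\,s_{(1)}^2}\right]\right).$$

Here $s_{(1)}\le\dots\le s_{(n)}$ measure how much the coverage of each target varies, and $\gamma$ measures how far these variations are from being proportional to one another. Under the assumptions of Haghtalab et al., the exact worst case turns out to be

$$\Theta\left(\frac1{\rho\epsilon^2}\left[\frac{\ln(n/\delta)}{\max\{\lambda,\nu\}^2}+\frac{\ln(1/\delta)}{\lambda^2}\right]\right),$$

so the product in (2) becomes a sum. Typical strategies do better still. For random strategies from the simplex, the correct factor is $n^3$ in place of $n^{10}$.

Our second result identifies three as the first case of a general formula. For utilities of degree $d$, exactly $d+1+\lceil d/(n-1)\rceil$ strategies are needed, and almost every choice of that many works. When $n>d$ this number is $d+2$. Suitable strategies then need only $\Theta(\ln(n/\delta)/(\rho\epsilon^2))$ attacks each, whatever the degree. The corresponding theorem of Haghtalab et al. uses $2d+1$ specially aligned strategies, and its sample bound is larger by a factor of at least $d^{2d+2}$.

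Our third result is that the third strategy can often be dropped. Two strategies never identify linear utilities. Against a bounded attacker, however, they can predict the response to *every* strategy within $O(1/n)$. We find the optimal prediction error for each pair of strategies and each sample size.

### 1.2 Related Work

The closest work is that of Haghtalab et al. [2016]. We use their model, which generalizes SUQR [Nguyen et al., 2013], and their observation that logarithms of attack probabilities are linear in the unknowns. We also borrow their device of holding one target's coverage fixed across strategies. Sinha et al. [2016] give PAC guarantees, which are relative to the distribution of the observed strategies.

Later papers extend the approach to other games. Shi et al. [2020] treat feature deception. Wu et al. [2022] treat general Stackelberg games and avoid $\lambda$ and $\nu$, but their learner chooses its own strategies, one for each leader action. Bergerault et al. [2026] also let the leader choose strategies, and bound the suboptimality of her final commitment. To our knowledge, the sample complexity of a given set of strategies in a security game has not been determined before.

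Our model is a conditional logit model, for which rank conditions for identification are classical [McFadden, 1974]. Zhang et al. [2026, Theorem 3.2] bound the error of maximum likelihood in such models by the inverse Fisher information. They require each feature vector to have squared norm $O(1/\text{dimension})$ in the inverse Hessian metric. With $2n-1$ parameters and no regularization, taking a trace shows that this needs $\Omega(n^2)$ attacks. Our bound can be as small as $O(n\ln n)$.

Several of our tools are standard. Least squares on empirical logits goes back to Berkson [1953]. Replacing logarithms of counts by harmonic numbers is familiar from entropy estimation [Grassberger, 2003]. The lower bounds use the usual reductions to testing [Tsybakov, 2009].

## 2 Preliminaries

There are $n\ge2$ targets. A defender *strategy* is a vector $\mathbf p$ of coverage probabilities in a feasible set $\mathcal P\subseteq[0,1]^n$. An *attacker* is a tuple $u=(u_1,\dots,u_n)$ of utility functions on $[0,1]$. Facing $\mathbf p$, he attacks target $t$ with probability

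$$D_u^{\mathbf p}(t)=\frac{e^{u_t(p_t)}}{\sum_i e^{u_i(p_i)}}.$$

Adding one constant to all utilities has no effect. We therefore let $\mathcal U_d$ be the space of tuples of polynomials of degree at most $d$, modulo a common constant, where $d\ge1$. It has dimension $n(d+1)-1$ and carries the norm

$$\|v\|=\min_{c\in\mathbb R}\ \max_t\ \max_{x\in[0,1]}|v_t(x)-c|.$$

This is the error measure of Haghtalab et al.

A *design* is a list $P=(\mathbf p^1,\dots,\mathbf p^K)$ of strategies. The learner knows $P$ and sees $m$ independent attacks against each strategy. An attacker is *admissible* if $D_u^{\mathbf p^k}(t)\ge\rho$ for all $k$ and $t$. The *sample complexity* $m^*(P)$ is the least $m$ for which some learner, possibly randomized, achieves $\|\hat u-u\|\le\epsilon$ with probability at least $1-\delta$ against every admissible $u\in\mathcal U_d$. It is infinite if there is no such $m$.

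We assume throughout that $\epsilon,\delta\le1/10$ and $\rho\le1/(2n)$. The last condition loses at most a factor of two, since admissibility forces $\rho\le1/n$. Unless stated otherwise, $c$, $C$ and all hidden constants are positive and universal. We write $|\cdot|$ for the Euclidean norm.

For $v\in\mathcal U_d$, let $v_{kt}=v_t(p^k_t)$, and define

$$|v|_P^2=\min_{z\in\mathbb R^K}\sum_{k,t}(v_{kt}-z_k)^2,\qquad \sigma(P)=\sup_{v\ne0}\frac{\|v\|}{|v|_P}.$$

The attackers $u$ and $u+v$ produce the same data distribution exactly when $|v|_P=0$. Thus $P$ identifies the attacker exactly when $\sigma(P)<\infty$.

## 3 Theoretical Results

Section 3.1 settles the linear case. Its two lemmas hold for every degree, and Section 3.2 applies them to polynomials. Section 3.3 turns to the defender's decision and to learning from two strategies.

### 3.1 Linear Utility Functions

Let $\bar p_t$ be the average coverage of target $t$ in the design, and let

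$$\mathbf b_t=(p^1_t-\bar p_t,\dots,p^K_t-\bar p_t).$$

We call $s_t=|\mathbf b_t|$ the *spread* of $t$ and $\mathbf e_t=\mathbf b_t/s_t$ its *direction*. Let $s_{(1)}\le\dots\le s_{(n)}$ be the sorted spreads. The *dispersion* of the design is

$$\gamma=\min_{|\mathbf e|=1}\sum_t\bigl(1-\langle\mathbf e_t,\mathbf e\rangle^2\bigr),$$

the total squared distance of the directions from the best line through the origin. Set

$$\Lambda(P)=\max_{j\le n}\frac{\ln(j/\delta)}{s_{(j)}^2}+\frac{\ln(1/\delta)}{\gamma\,s_{(1)}^2},$$

with $\Lambda(P)=\infty$ if $s_{(1)}=0$ or $\gamma=0$.

**Theorem 3.1.** *Let the utilities be linear. For every design $P$ of three strategies,*

$$m^*(P)=\Theta\left(\frac{\Lambda(P)}{\rho\epsilon^2}\right).$$

*The same holds for every design of $K$ strategies when $\epsilon\le1/K$, with constants independent of $K$.*

With two strategies all the $\mathbf b_t$ are parallel, so $m^*(P)=\infty$. With three, the theorem gives the optimal form of (2).

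**Corollary 3.2.** *Suppose that for every $t<n$, three strategies satisfy (1) and their coverages of $t$ are at least $\nu$ apart. Then*

$$m^*(P)=O\left(\frac1{\rho\epsilon^2}\left[\frac{\ln(n/\delta)}{\max\{\lambda,\nu\}^2}+\frac{\ln(1/\delta)}{\lambda^2}\right]\right).$$

*For every $n$ and all $\lambda,\nu\in(0,1/4]$, some such strategies in $[0,1]^n$ require this many attacks, up to a constant.*

The two terms of $\Lambda$ have different origins. The first is the cost of fitting a line at each target, which would be incurred even if the denominators of the attack probabilities were known. The second is the cost of learning those denominators, a task to which all targets contribute.

For example, cover half of the targets with probabilities $(0,\frac12,1)$ and the other half with $(0,\frac12+\frac1{2\sqrt n},1)$. Then $\lambda=0$ for every choice of reference target, and any two directions are nearly parallel. Yet $\gamma=\Theta(1)$, so $O(\ln(n/\delta)/(\rho\epsilon^2))$ attacks suffice.

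To pool information across targets we must control bias. The logarithm of a count with mean $\mu$ has bias of order $1/\mu$, which averaging over targets does not remove. The harmonic number $H(N)=\sum_{i=1}^N1/i$, with $H(0)=0$, has exponentially small bias.

**The estimator.** Draw independent Poisson variables $M_1,\dots,M_K$ with mean $m/2$. If one of them exceeds $m$, output anything. Otherwise, let $N_{kt}$ count the attacks on $t$ among the first $M_k$ attacks against $\mathbf p^k$, and output

$$\hat u=\arg\min_{v\in\mathcal U_d}\ \min_{z\in\mathbb R^K}\ \sum_{k,t}\bigl(H(N_{kt})-v_{kt}-z_k\bigr)^2.$$

**Lemma 3.3.** *Let $\sigma(P)<\infty$ and $m\ge C\ln(nK/\delta)/\rho$. Let $\ell_1,\dots,\ell_J$ be linear functionals on $\mathcal U_d$ with $|\ell_i(v)|\le|v|_P$ for all $v$. For every admissible $u$, with probability at least $1-\delta$,*

$$|\ell_i(\hat u-u)|\le C\sqrt{\frac{\ln(i/\delta)}{\rho m}}\qquad\text{for all }i.$$

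*Proof.* For the analysis, extend each sample to an infinite sequence. The counts $N_{kt}$ are then independent Poisson variables with means $\mu_{kt}=mD_u^{\mathbf p^k}(t)/2\ge\rho m/2\ge1$.

Consider one count $N$ with mean $\mu$. From $H(N)=\int_0^1\frac{1-x^N}{1-x}\,dx$ and $\mathbb E\,x^N=e^{-\mu(1-x)}$ we get

$$\mathbb E\,H(N)=\int_0^\mu\frac{1-e^{-y}}y\,dy=\ln\mu+c_E+\int_\mu^\infty\frac{e^{-y}}y\,dy, \tag{3}$$

where $c_E$ is Euler's constant. Bernstein's inequality gives

$$\Pr[|N-\mu|\ge x]\le2e^{-x^2/(3\mu)}\qquad(0\le x\le\mu). \tag{4}$$

Let $\tilde N$ be the integer in $[\mu/2,2\mu]$ nearest to $N$. By (4), $\Pr[\tilde N\ne N]\le2e^{-\mu/12}$. Since $|H(N)-H(\tilde N)|\le|N-\tilde N|\le|N-\mu|$, Cauchy–Schwarz gives

$$|\mathbb E\,H(N)-\mathbb E\,H(\tilde N)|\le\sqrt{2\mu}\,e^{-\mu/24}. \tag{5}$$

Extend $H$ linearly between integers. Its slope on $[\mu/2,\infty)$ is at most $2/\mu$, so

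$$|H(\tilde N)-H(\mu)|\le\frac2\mu\min\{|N-\mu|,\mu\}.$$

By (4), the left side exceeds $y$ with probability at most $2e^{-\mu y^2/12}$, for every $y\ge0$. Hence $H(\tilde N)-\mathbb E\,H(\tilde N)$ is subgaussian with variance proxy $C/\mu$.

Now form the table $\xi_{kt}=H(\tilde N_{kt})-\ln\mu_{kt}-c_E$, whose entries are independent. By (3), (5) and the assumption on $m$,

$$|\mathbb E\,\xi|\le C\sqrt{nK}\,e^{-c\rho m}\le(\rho m)^{-1/2}.$$

It follows that for every fixed table $a$ with $|a|\le1$ and every $x\ge1$,

$$\Pr\left[|\langle a,\xi\rangle|>C\sqrt{x/(\rho m)}\right]\le2e^{-x}. \tag{6}$$

By (4) and a union bound, with probability at least $1-\delta/2$ all $M_k\le m$ and all $\tilde N_{kt}=N_{kt}$. On this event, $H(N_{kt})=u_{kt}+z_k+\xi_{kt}$ for some $z\in\mathbb R^K$.

Subtracting from each row of $(v_{kt})$ its mean maps $(\mathcal U_d,|\cdot|_P)$ isometrically onto a subspace of tables. The least squares fit $F$ is the orthogonal projection onto that subspace, followed by the inverse isometry. So $F$ is linear, $|F(\xi)|_P\le|\xi|$, and $\hat u-u=F(\xi)$ on the event above.

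Each $\ell_i\circ F$ therefore has the form $\langle a,\cdot\rangle$ with $|a|\le1$. Apply (6) to it with $x=\ln(8i^2/\delta)$. The failure probabilities sum to less than $\delta/2$. □

For the lower bound, we use an attacker who puts most of his probability on one target $h$, so that all other targets are observed as rarely as possible. Define

$$Q_h(v)=\sum_{k,t}(v_{kt}-v_{kh})^2.$$

**Lemma 3.4.** *Let $v^1,\dots,v^J\in\mathcal U_d$ have $\|v^i\|\le3\epsilon$, and let $0,v^1,\dots,v^J$ be pairwise more than $2\epsilon$ apart in $\|\cdot\|$. Then for every target $h$,*

$$m^*(P)\ge\frac{\ln(J/\delta)}{4\rho\max_iQ_h(v^i)}. \tag{7}$$

*In particular,*

$$m^*(P)\ge\frac{\sigma(P)^2\ln(1/\delta)}{72\rho\epsilon^2}. \tag{8}$$

*Proof.* Let $u$ have constant utilities and attack each $t\ne h$ with probability $2\rho$. He attacks $h$ with probability at least $2\rho$. For $r\in[0,1]$, adding $rv^i$ changes each attack probability by a factor of at most $e^{6\epsilon}<2$. So each $u+v^i$ is admissible.

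Fix $i$ and $k$, and let $\psi(r)=\ln\sum_t\exp(u_{kt}+rv^i_{kt})$. Then $\psi''(r)$ is the variance of $v^i_{kt}$ when $t$ is drawn from $D^{\mathbf p^k}_{u+rv^i}$. Hence

$$\psi''(r)\le4\rho\sum_t(v^i_{kt}-v^i_{kh})^2.$$

The Kullback–Leibler divergence of $D^{\mathbf p^k}_{u+v^i}$ from $D^{\mathbf p^k}_u$ is $\int_0^1r\psi''(r)\,dr$. Writing $\mathbb P_i$ and $\mathbb P_0$ for the laws of the whole sample under $u+v^i$ and $u$, we obtain

$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le2m\rho\,Q_h(v^i).$$

Take a successful learner, and let $A_i$ be the event that its output is within $\epsilon$ of $u+v^i$. These events are disjoint, and each is a failure under $u$. So some $i$ has $\mathbb P_0(A_i)\le\delta/J$, while $\mathbb P_i(A_i)\ge1-\delta$. By data processing,

$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\ge(1-\delta)\ln(J/\delta)-\ln2\ge\tfrac12\ln(J/\delta).$$

This proves (7).

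For (8), choose $v$ with $\|v\|=3\epsilon$ and $|v|_P=3\epsilon/\sigma(P)$. The average of $Q_h(v)$ over $h$ is $2|v|_P^2$. Apply (7) with $J=1$ and a target $h$ that minimizes $Q_h(v)$. □

*Proof of Theorem 3.1.* If $s_t=0$, then taking $v_t(x)=x-\bar p_t$ and all other components zero gives $|v|_P=0$. In that case $m^*(P)=\infty$ by (8). So assume that all spreads are positive.

*Coordinates.* Write each $v\in\mathcal U_1$ uniquely as

$$v_t(x)=\alpha_t+\frac{y_t}{s_t}(x-\bar p_t),\qquad\sum_t\alpha_t=0.$$

Column $t$ of the table $(v_{kt})$ is $\alpha_t\mathbf 1+y_t\mathbf e_t$, and $\mathbf e_t\perp\mathbf 1$. Therefore

$$|v|_P^2=K|\alpha|^2+y^\top(I-G)y,\qquad G_{ti}=\frac{\langle\mathbf e_t,\mathbf e_i\rangle}n. \tag{9}$$

Let $\mathbf e^*$ attain the minimum that defines $\gamma$, and put $g_t=\langle\mathbf e_t,\mathbf e^*\rangle$. The vector $\mathbf e^*$ is a top eigenvector of $\frac1n\sum_t\mathbf e_t\mathbf e_t^\top$, with eigenvalue $\kappa=1-\gamma/n$. So $g$ is a top eigenvector of $G$, with the same eigenvalue, and $|g|^2=n\kappa$. Since $G$ is positive semidefinite with trace 1, all its other eigenvalues are at most $1/2$.

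Writing $y=\tau g+y^\perp$ with $y^\perp\perp g$, we get

$$|v|_P^2\ge K|\alpha|^2+\tfrac12|y^\perp|^2+\gamma\kappa\tau^2, \tag{10}$$

with equality when $y^\perp=0$.

*Upper bound.* Let $\gamma>0$, so that $\sigma(P)<\infty$ by (10). Put $\zeta=\kappa\tau$ and $y^\circ=y-\zeta g$. Then $|y^\circ|^2=|y^\perp|^2+(1-\kappa)\gamma\kappa\tau^2$. By (10), each of the linear functionals

$$\sqrt\gamma\,\zeta,\qquad\sqrt K\,\alpha_t,\qquad y^\circ_t/\sqrt2$$

is bounded in absolute value by $|v|_P$. List $\sqrt\gamma\,\zeta$ first, and then the others in order of increasing $s_t$. Apply Lemma 3.3, and let $v=\hat u-u$.

Let $t$ have the $j$th smallest spread. Its two functionals occupy positions $2j$ and $2j+1$. Using $|g_t|\le1$ and $s_t\le\sqrt K$,

$$\max_x|v_t(x)|\le|\alpha_t|+\frac{|y^\circ_t|+|\zeta|}{s_t}\le\frac{C}{s_{(j)}\sqrt{\rho m}}\left(\sqrt{\ln(j/\delta)}+\sqrt{\frac{\ln(1/\delta)}\gamma}\right).$$

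This is at most $\epsilon$ for every $j$ once $m\ge C\Lambda(P)/(\rho\epsilon^2)$, with $C$ large enough. Such an $m$ also meets the hypothesis of Lemma 3.3. Indeed, $\Lambda(P)\ge\ln(n/\delta)/K$ and $\epsilon\le1/K$ give

$$\Lambda(P)/\epsilon^2\ge K\ln(n/\delta)\ge\ln(nK/\delta).$$

*Lower bound, first term.* Fix $j<n$, and let $h$ be the last target in order of spread. For each of the first $j$ targets $t$, let $v^t$ equal $5\epsilon(x-\bar p_t)$ at target $t$ and zero elsewhere. These elements have norm $5\epsilon/2$, are at least $5\epsilon/2$ apart, and satisfy $Q_h(v^t)=25\epsilon^2s_t^2$. By (7),

$$m^*(P)\ge\frac{\ln(j/\delta)}{100\rho\epsilon^2s_{(j)}^2}.$$

The term $j=n$ in $\Lambda(P)$ is at most twice the term $j=n-1$.

*Lower bound, second term.* If $\gamma\ge1/2$, the second term of $\Lambda(P)$ is at most twice the first. Otherwise $g_t^2\ge1-\gamma>1/2$ for every $t$. Take $\alpha=0$ and $y=g$. Then $|v|_P^2=\gamma\kappa\le\gamma$. Also $\|v\|$ is at least half the largest absolute slope, so $\|v\|^2\ge1/(8s_{(1)}^2)$. Thus

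$$\sigma(P)^2\ge\frac1{8\gamma s_{(1)}^2},$$

and (8) completes the proof, including when $\gamma=0$. □

For three strategies, the matrix $G$ in (9) has rank at most two. Once the values $H(N_{kt})$ are computed, the normal equations for $\hat u$ can therefore be solved with $O(n)$ arithmetic operations.

*Proof of Corollary 3.2.* Let $\theta_{ti}$ be the angle between $\mathbf e_t$ and $\mathbf e_i$. Keeping only two terms in the definition of $\gamma$ gives, for any design,

$$\gamma\ge1-|\cos\theta_{ti}|\ge\tfrac12\sin^2\theta_{ti}. \tag{11}$$

The left side of (1) equals $|\det(\mathbf 1,\mathbf b_t,\mathbf b_n)|=\sqrt3\,s_ts_n\sin\theta_{tn}$. Every spread is at most $\sqrt{2/3}$, so both $s_t\sin\theta_{tn}$ and $s_n\sin\theta_{tn}$ are at least $\lambda/\sqrt2$. Hence

$$s_{(1)}^2\ge\lambda^2/2\qquad\text{and}\qquad\gamma s_{(1)}^2\ge\lambda^2/4.$$

Moreover, $s_t^2$ is the average of the three squared differences among $p_t,q_t,r_t$. So $s_t\ge\nu$ for $t<n$, and $s_{(j)}\ge\nu$ for $j\ge2$. The upper bound now follows from Theorem 3.1.

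For tightness, let $\omega=\max\{\lambda,\nu\}$. Cover target $n$ with $(0,\frac12,1)$ and every other target with $(0,\omega,2\omega+2\lambda)$. The gaps are at least $\nu$, and (1) holds with equality. We have $s_{(n-1)}\le4\omega$. Taking $\mathbf e=\mathbf e_1$ in the definition of $\gamma$ gives $\gamma s_{(1)}^2\le s_1^2\sin^2\theta_{1n}=2\lambda^2/3$. The lower bound of Theorem 3.1 therefore matches both terms. □

### 3.2 Polynomial Utility Functions

We now allow any degree $d$. Let

$$K_d=d+1+\left\lceil\frac d{n-1}\right\rceil,$$

so that $K_1=3$. Call a convex set $\mathcal P$ *flexible* if its projection onto every pair of coordinates has nonempty interior. The cube is flexible, and so is the simplex when $n\ge3$. "Almost every" refers to Lebesgue measure on the affine hull of $\mathcal P$.

**Theorem 3.5.** *Let the utilities be polynomials of degree at most $d$.*

*(a) Every design of $K$ strategies satisfies*

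$$\frac{c\,\sigma(P)^2\ln(1/\delta)}{\rho\epsilon^2}\le m^*(P)\le\frac C\rho\left(1+\frac{\sigma(P)^2}{\epsilon^2}\right)\ln\frac{nK}\delta.$$

*(b) If $K<K_d$, then $m^*(P)=\infty$. If $\mathcal P$ is flexible, then $m^*(P)<\infty$ for almost every choice of $K_d$ strategies in $\mathcal P$.*

*(c) If $n>d$ and $\mathcal P=[0,1]^n$, the minimum of $m^*(P)$ over designs of $K_d=d+2$ strategies is $\Theta(\ln(n/\delta)/(\rho\epsilon^2))$, with constants independent of $d$.*

Parts (a) and (b) apply to historical data, because they do not ask any two strategies to agree on a target. In the proof of (b), such agreements serve only to show that a certain determinant is not identically zero.

For (c) we need a classical property of the Chebyshev nodes, which goes back to Fejér.

**Lemma 3.6.** *Let $x_k=\frac12\left(1+\cos\frac{(2k-1)\pi}{2d+2}\right)$ for $k=1,\dots,d+1$. Every polynomial $f$ of degree at most $d$ satisfies $\max_{[0,1]}f^2\le2\sum_kf(x_k)^2$.*

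*Proof.* Expand $f(x)=\sum_{j=0}^da_jT_j(2x-1)$ in Chebyshev polynomials. By their discrete orthogonality and Cauchy–Schwarz,

$$\sum_kf(x_k)^2\ge\frac{d+1}2\sum_ja_j^2\ge\frac12\Bigl(\sum_j|a_j|\Bigr)^2\ge\frac12\max_{[0,1]}f^2.\qquad\square$$

*Proof of Theorem 3.5.* (a) The lower bound is (8). For the upper bound we may assume $\sigma(P)<\infty$, which forces $K>d$. Apply Lemma 3.3 to the functionals

$$v\mapsto\frac{v_t(x)-v_1(0)}{2\sigma(P)},$$

where $t$ is any target and $x\in[0,1]$ is any multiple of $1/(4d^2)$. There are $O(nK^2)$ of them. Markov's inequality for polynomials of degree $d$ states that $\max|f'|\le2d^2\max|f|$ on $[0,1]$. So the maximum of $|v_t(x)-v_1(0)|$ on $[0,1]$ is at most twice its maximum on the grid. This gives $\|\hat u-u\|\le C\sigma(P)\sqrt{\ln(nK/\delta)/(\rho m)}$, as required.

(b) The quadratic form $|\cdot|_P^2$ has rank at most $K(n-1)$. It can be definite only if $K(n-1)\ge n(d+1)-1$, which is equivalent to $K\ge K_d$.

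Now let $K=K_d$. In a fixed basis of $\mathcal U_d$, the determinant of this form is a polynomial in the entries of $P$. It suffices to find one design in $\mathcal P$ at which the determinant is nonzero.

Let $r=\lceil d/(n-1)\rceil$. We build the design as a walk of $K-1=d+r\le nr$ steps in the relative interior of $\mathcal P$. Assign each step to a target, giving no target more than $r$ steps.

At a step assigned to $t$, keep the coverage of $t$ fixed and move every other target to a coverage it has not had before. To see that this is possible, consider the directions parallel to the affine hull of $\mathcal P$ that fix coordinate $t$. By flexibility, no other coordinate vanishes identically on this subspace. So some direction in it moves all the other coordinates. All but finitely many small step lengths then give new values.

Each target receives at least $K-r=d+1$ distinct coverages. Suppose that $|v|_P=0$, so that $v_{kt}=z_k$ for all $k$ and $t$. Consecutive strategies agree on some target, so $z_1=\dots=z_K$. Each $v_t$ then equals $z_1$ at $d+1$ points, and hence everywhere. Thus $v=0$ in $\mathcal U_d$.

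(c) For $k\le d+1$, let strategy $k$ cover every target with probability $x_k$. Let strategy $d+2$ cover target $t$ with probability $x_t$ for $t\le d+1$, and leave the other targets uncovered.

Given $v$, write $v_{kt}=z_k+\xi_{kt}$ with $|\xi|=|v|_P$, and shift $v$ so that $z_{d+2}=0$. Strategies $k$ and $d+2$ agree on target $k$, so $z_k=\xi_{d+2,k}-\xi_{kk}$. Consequently

$$v_t(x_k)=\xi_{kt}+\xi_{d+2,k}-\xi_{kk},\qquad\text{and so}\qquad\sum_{k\le d+1}v_t(x_k)^2\le9|v|_P^2.$$

Lemma 3.6 gives $\sigma(P)^2\le18$. Since $K\le n+1$, part (a) gives the upper bound.

For the lower bound, take any design of $d+2$ strategies with $\sigma(P)<\infty$, and fix $t<n$. Among the vectors $(f(p^k_t))_k$ with $\deg f\le d$, those with coordinate sum zero form a $d$-dimensional subspace of $\mathbb R^{d+2}$. The orthogonal projection onto it has a diagonal entry of at least $d/(d+2)\ge1/3$. So the subspace contains a unit vector with a coordinate of at least $1/\sqrt3$.

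The corresponding polynomial $f$ takes both signs on $[0,1]$, and $\max f-\min f\ge1/\sqrt3$. Rescale it so that $\max f-\min f=5\epsilon$, and let $v^t$ equal $f$ at target $t$ and zero elsewhere. The elements $v^1,\dots,v^{n-1}$ have norm $5\epsilon/2$, are at least that far apart, and satisfy $Q_n(v^t)\le75\epsilon^2$. Now apply (7). □

### 3.3 Learning the Optimal Strategy

To plan, the defender needs only to predict attacks. For a predictor $\hat D$ that assigns an attack distribution to each strategy, let

$$\mathrm{err}(\hat D,u)=\sup_{\mathbf x\in[0,1]^n}\sum_t\bigl|\hat D^{\mathbf x}(t)-D^{\mathbf x}_u(t)\bigr|.$$

Suppose that the defender's payoffs lie in $[-1,1]$. Then $\hat D$ predicts the value of every strategy within $\mathrm{err}(\hat D,u)$. Optimizing against $\hat D$, over any feasible set, loses at most twice that amount.

Uniform learning within $\epsilon$ yields an $8\epsilon$-optimal strategy [Haghtalab et al., 2016, Theorem 3.7], so our upper bounds carry over to planning. But prediction can tolerate a large error at a few targets, and this makes two strategies useful.

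Fix $B\ge1$, and let $\mathcal B$ be the set of linear attackers with $|u_t(x)|\le B$ for all $t$ and $x$. In this subsection, constants may depend on $B$.

**Theorem 3.7.** *Consider any two strategies $\mathbf p,\mathbf q$, with $m\ge1$ attacks against each. Let $\Delta_t=|p_t-q_t|$ and $\Delta=\min_t\Delta_t$. Then*

$$\inf_{\hat D}\ \sup_{u\in\mathcal B}\ \mathbb E\,\mathrm{err}(\hat D,u)=\Theta\left(\frac1n\sum_t\min\left\{1,\frac{\Delta+\sqrt{n/m}}{\Delta_t}\right\}\right),$$

*where the infimum is over all learners, and a summand with $\Delta_t=0$ equals 1.*

For instance, suppose that the strategies agree on one target and differ by at least $\nu$ on the rest. Then for every $\epsilon\ge C/n$, an expected loss of at most $\epsilon$ is achieved with $O(n/(\nu\epsilon)^2)$ attacks. Section 4 shows that a random pair does almost as well. On the other hand, one summand always equals 1, so prediction error below $c/n$ requires a third strategy.

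The idea is that a bounded attacker's utility barely changes at the target whose coverage changes least. That target can serve as a reference for all the others, at the price of leaving its own slope unknown.

*Proof.* Let $w_t\in[-2B,2B]$ be the slope of $u_t$. All attack probabilities lie in the interval $I=[e^{-2B}/n,\,e^{2B}/n]$.

*Upper bound.* Clip the empirical frequency of $t$ under $\mathbf p$ to $I$, and let $L^{\mathbf p}_t$ be its logarithm. Define $L^{\mathbf q}_t$ likewise. A frequency has standard deviation at most $C/\sqrt{nm}$, and the logarithm is $Cn$-Lipschitz on $I$. So each of these estimates has expected absolute error at most $C\min\{1,\sqrt{n/m}\}$.

Choose $h$ with $\Delta_h=\Delta$. For every $t$,

$$\ln\frac{D_u^{\mathbf p}(t)\,D_u^{\mathbf q}(h)}{D_u^{\mathbf q}(t)\,D_u^{\mathbf p}(h)}=w_t(p_t-q_t)-w_h(p_h-q_h),$$

and the last term has absolute value at most $2B\Delta$. Let $\hat w_t$ be

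$$\frac{L_t^{\mathbf p}-L_t^{\mathbf q}-L_h^{\mathbf p}+L_h^{\mathbf q}}{p_t-q_t}$$

clipped to $[-2B,2B]$, or zero if $\Delta_t=0$. Put $\hat u_t(x)=L^{\mathbf q}_t+\hat w_t(x-q_t)$. Shift $u$ so that $u_t(x)=\ln D_u^{\mathbf q}(t)+w_t(x-q_t)$. Then

$$\mathbb E\max_x|\hat u_t(x)-u_t(x)|\le C\min\left\{1,\frac{\Delta+\sqrt{n/m}}{\Delta_t}\right\}.$$

Both $u$ and $\hat u$ stay within $4B$ of $-\ln n$. Along the segment between them, all attack probabilities are therefore at most $e^{8B}/n$. The derivative of $D^{\mathbf x}$ in a direction $v$ has $\ell_1$ norm at most $2\sum_tD^{\mathbf x}(t)|v_t(x_t)|$. Integrating along the segment gives

$$\mathrm{err}(D_{\hat u},u)\le\frac Cn\sum_t\max_x|\hat u_t(x)-u_t(x)|,$$

which proves the upper bound.

*Lower bound.* Replacing a predictor by the nearest attacker in $\mathcal B$ at most doubles its error. So we may assume that the learner outputs some $u'\in\mathcal B$, with slopes $w'_t$. Let $v=u'-u$. For each $\mathbf x$ there is a number $z$ with $\ln D^{\mathbf x}_{u'}(t)-\ln D^{\mathbf x}_u(t)=v_t(x_t)-z$ for all $t$. Taking indices modulo $n$,

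$$\mathrm{err}(D_{u'},u)\ge\frac{e^{-2B}}n\sum_t|v_t(x_t)-z|\ge\frac{e^{-2B}}{2n}\sum_t|v_t(x_t)-v_{t+1}(x_{t+1})|.$$

Averaging over $\mathbf x\in\{0,1\}^n$ gives

$$\mathrm{err}(D_{u'},u)\ge\frac{e^{-2B}}{4n}\sum_t|w'_t-w_t|.$$

We bound the worst-case expectation of the last sum in two ways.

First, suppose that $\Delta>0$. The zero attacker and the attacker $u_t(x)=\Delta(x-q_t)/(p_t-q_t)$ both lie in $\mathcal B$, and both attack uniformly under $\mathbf p$ and $\mathbf q$. For one of them, the expected sum is at least $\frac12\sum_t\Delta/\Delta_t$.

Second, let $u_t(x)=\pm a_t(x-q_t)$ with independent uniform signs, where $a_t=\frac18\min\{1,\sqrt{n/m}/\Delta_t\}$. Flipping sign $t$ changes only one observed utility, by $2a_t\Delta_t$. All attack probabilities are at most $2/n$ along this change. As in Lemma 3.4, the two laws of the sample have divergence at most $4ma_t^2\Delta_t^2/n\le1/16$. By Pinsker's inequality their total variation distance is below $1/2$, so $\mathbb E|w'_t-w_t|\ge a_t/2$. For some choice of signs, the expected sum is therefore at least $\frac12\sum_ta_t$.

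The average of the two bounds has the required order. □

## 4 Results for Specific Designs

In place of experiments, we evaluate the theorems analytically on natural designs. We begin with random strategies.

**Proposition 4.1.** *Let $n$ be sufficiently large, and let the strategies be independent.*

*(a) For linear utilities and three uniform strategies from the simplex, with probability at least $0.9$ we have $m^*(P)=\Theta(n^3\ln(1/\delta)/(\rho\epsilon^2))$, while every valid choice of $\lambda$ and $\nu$ in (2) has $1/(\lambda\nu)^2=\Omega(n^{10})$.*

*(b) For fixed $d$ and $d+2$ uniform strategies from the cube, with probability at least $0.9$ we have $\sigma(P)=O_d(n\ln^dn)$.*

*(c) For two uniform strategies from the cube and $a=1/n+\sqrt{n/m}\le1$, the error in Theorem 3.7 has expectation $O_B(a\ln(e/a))$.*

*Proof.* (a) We compare with independent exponential variables, as in Diaconis and Freedman [1987]. Any $k=\lfloor n/2\rfloor$ coordinates of $n\mathbf p$ have joint density

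$$\frac{(n-1)!}{(n-k-1)!\,n^k}\left(1-\frac Sn\right)^{n-k-1},$$

where $S\le n$ is their sum. The ratio of this density to $e^{-S}$ is largest at $S=k+1$, where it is $O(1)$ by Stirling's formula. So failure probabilities of events involving at most $k$ targets may be bounded, up to a constant factor, as if the scaled coverages were independent standard exponentials.

In that model the vectors $n\mathbf b_t$ are independent. Their density on the plane $\mathbf 1^\perp$ is bounded above, and is bounded below on the unit disc. For $x\le1$, the events $ns_t\le x$ and $n|p_t-q_t|\le x$ thus have probabilities $\Omega(x^2)$ and $\Omega(x)$. Given any $\mathbf b_n$ with $ns_n=O(1)$, the left side of (1) is at most $x/n^2$ with probability $\Omega(x)$. Take minima over $k-1$ targets, and apply (11) to targets 1 and 2. For suitable constants, with probability at least $0.95$,

$$s_{(1)}=O(n^{-3/2}),\qquad\nu=O(n^{-2}),\qquad\lambda=O(n^{-3}),\qquad\gamma=\Omega(1).$$

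The expected number of targets with $s_t^2\le x$ is $O(n^3x)$. Hence

$$\Pr\left[s_{(2^i)}^2\le\eta(i+1)/n^3\right]=O\bigl(\eta(i+1)2^{-i}\bigr).$$

Sum over $i\ge0$, with $\eta$ a small constant. With probability at least $0.95$, we get $s_{(j)}^2=\Omega(\ln(2j)/n^3)$ for all $j$. On both events together, $\Lambda(P)=\Theta(n^3\ln(1/\delta))$.

(b) Let $\sigma_0$ be the value of $\sigma$ for the design restricted to the first $d+1$ targets. By Theorem 3.5 it is almost surely finite, and its law does not depend on $n$. If $|v|_P\le1$, then after a shift those targets have $|v_t|\le\sigma_0$, so all $|v_{kt}|\le\sigma_0+2$. Lagrange interpolation gives

$$\sigma(P)\le(d+1)(\sigma_0+2)Z,\qquad Z=\max_t\ \max_{k\le d+1}\prod_{j\le d+1,\ j\ne k}|p_t^k-p_t^j|^{-1}.$$

For $\vartheta=1-1/\ln n$, conditioning on $p^k_t$ in each product gives $\mathbb E\,Z^\vartheta\le n(d+1)(2\ln n)^d$. Thus $Z=O_d(n\ln^dn)$ with probability at least $0.95$. Also $\sigma_0=O_d(1)$ with probability at least $0.95$.

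(c) In summand $t$, bound $\Delta$ by $\min_{i\ne t}\Delta_i$, which is independent of $\Delta_t$ and has mean $1/(2n-1)$. By Jensen's inequality, the summand has expectation at most $\mathbb E\min\{1,a/\Delta_t\}$. This is at most $2a\ln(e/a)$, since $\Delta_t$ has density at most 2. □

We next ask what a defender with limited resources gives up by using few strategies.

**Proposition 4.2.** *Let the utilities be linear, and let $\mathcal P=\{\mathbf p\in[0,1]^n:\sum_tp_t\le R\}$ with $1\le R\le n$. For $K\ge3$ and $\epsilon\le1/K$, the least total number of attacks over designs of $K$ strategies is*

$$\min_PK\,m^*(P)=\Theta\left(\frac nR\left(1+\frac n{KR}\right)\frac{\ln(n/\delta)}{\rho\epsilon^2}\right).$$

*Proof.* Let $a=KR/n$. By Theorem 3.1, it suffices to show that $\min_P\Lambda(P)=\Theta(\ln(n/\delta)/\min\{a,a^2\})$.

In any design, at least half of the targets have $\sum_kp^k_t\le2a$. For these targets, $s_t^2\le\sum_k(p^k_t)^2\le\min\{2a,4a^2\}$. This gives the lower bound.

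For the upper bound, let $J=\min\{K,3\lceil n/R\rceil\}$ and $\beta=\frac12\min\{1,a\}$. Set $p^k_t=\beta$ if $k\equiv t\pmod J$, and $p^k_t=0$ otherwise. Each strategy uses at most $\beta\lceil n/J\rceil\le R$ resources. Target $t$ is covered in a fraction $\phi_t\in[1/(2J),1/2]$ of the strategies, so

$$s_t^2=\beta^2K\phi_t(1-\phi_t)\ge\frac{\beta^2K}{4J}=\Omega(\min\{a,a^2\}).$$

Targets 1 and 2 are covered in disjoint sets of strategies, which gives

$$\sin^2\theta_{12}=\frac{1-\phi_1-\phi_2}{(1-\phi_1)(1-\phi_2)}\ge\frac{J-2}{2J}\ge\frac16.$$

By (11), $\gamma\ge1/12$, and the bound on $\Lambda(P)$ follows. □

## 5 Discussion

The quantity $\Lambda(P)$ depends only on the coverage probabilities and the confidence level, so a defender can compute it before collecting any data. It also shows when three strategies are economical. By Proposition 4.2, they are within a constant factor of the best larger design when the number of resources is proportional to $n$. With $R\ll n$ resources and small $\epsilon$, they need about $n/R$ times as many attacks as a design of $n/R$ strategies.

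Some questions remain. Theorem 3.5(a) leaves a logarithmic gap for general polynomial designs. Theorem 3.1 does not cover records with very many strategies, each attacked only a few times. Finally, our constants are not optimized, and those in Theorem 3.7 grow exponentially with $B$, so the practical value of two-strategy designs has yet to be tested on field data.
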